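# The Sample Complexity of Learning One Class at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier fits a score to each class from that class's examples alone, and predicts the class with the higher score. Goldberg (COLT 2001, JMLR 2006) formalized this as a restriction of PAC learning and asked whether it makes learning harder. We determine its worst-case cost. Every concept class on $\{0,1\}^n$ of polynomial VC dimension can be learned in this way, to error $\varepsilon$, from $\exp(O(\sqrt{n\log(1/\varepsilon)}))$ examples. Affine subspaces, which are PAC learnable in polynomial time, require $\exp(\Omega(\sqrt{n\log(1/\varepsilon)}))$ examples. Both bounds hold throughout $2^{-n}\le\varepsilon\le 1/10$, so the cost is superpolynomial even at constant error.

We also give bounds that do not depend on the size of the domain. Every class of finite Littlestone dimension can be learned one class at a time. In the worst case, the exponent of $1/\varepsilon$ is the dual Littlestone dimension, up to an additive constant. Our lower bounds are unconditional, and a variant holds even if the two classes are optimally reweighted after training.

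## 1 Introduction

One of the oldest ways to build a classifier is to model each class separately and ask which model best explains a new point. The classes can then be trained by different people at different times, and a new class can be added without revisiting the old data. This has made the approach attractive in class-incremental learning (van de Ven et al., 2021). It works when the class distributions can be estimated accurately. However, a simple decision boundary can separate two distributions that are far too complicated to estimate. Each learner must then produce scores that compare correctly with those of a rival whose data it has never seen.

A small example shows where the difficulty lies. Suppose one class is spread over a plane, and the other lies on a line in that plane. A sample from the first class does not reveal that a line is missing, so both learners claim the points of the line. A sensible convention is to let the claim of lower dimension win. To reach error $\varepsilon$, a learner should then claim every line that carries about $\varepsilon$ of its mass, and there may be $1/\varepsilon$ such lines. Its rival could have a point of mass $\varepsilon^2$ hidden on each of them, and must claim those points in turn. Under this convention, every further dimension costs another factor of $1/\varepsilon$.

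We show that a version of this convention works for every concept class on a finite domain, and that in the worst case no other convention does substantially better.

**Problem Setting.** Two unknown distributions $\mu_0,\mu_1$ lie on opposite sides of an unknown concept from a known class $\mathcal C$. A learner receives $m$ examples from $\mu_y$ and outputs a real-valued score $f_y$. A test point receives the label with the larger score. We ask how large $m$ must be for the error to be at most $\varepsilon$.

**Our Contributions: Lower Bounds.** We show that hyperplanes in dimension $r$ over a large finite field require $\Omega(1/\varepsilon)^{r-1}$ examples (Theorem 2.3). It follows that affine subspaces of $\{0,1\}^n$ require $\exp(\Omega(\sqrt{n\log(1/\varepsilon)}))$ examples (Corollary 2.4). The learners may know their labels, share random bits, and use unlimited computation. For a closely related class, choosing the best class weights after training does not help (Theorem 2.5).

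**Our Contributions: Algorithms.** We give one deterministic algorithm, Layered Covering, that applies to every class on a finite domain and to every class of finite Littlestone dimension (Theorem 3.2 and Proposition 3.3). It does not need to know which label its examples carry.

**Our Contributions: Matching Rates.** The two sides meet under both measures of complexity (Theorems 3.4 and 3.5).

| Concept classes | Worst-case number of examples per class |
|---|---|
| Domain $\{0,1\}^n$, polynomial VC dimension | $\exp\big(\Theta(\sqrt{n\log(1/\varepsilon)})\big)$ |
| Dual Littlestone dimension at most $r$ | between $\Omega(1/\varepsilon)^{r-1}$ and $O(1/\varepsilon)^{r+4}$ |

### 1.1 Related Work

The model and the question are due to Goldberg (2001; 2006). He asked whether finding a decision boundary can ever need less time or fewer examples than treating the classes separately. He gave algorithms for particular classes, including parities, unions of intervals and linear separators in the plane. He also showed that a slightly milder restriction is almost equivalent to PAC learning. We know of no published upper bound for general classes in his main model, and of no published bound that determines its worst-case rate.

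A different line of work compares specific generative and discriminative methods, such as naive Bayes and logistic regression (Ng & Jordan, 2001). Our lower bounds apply to every method that trains the classes separately. Learning from positive examples alone (Natarajan, 1987) and the closure algorithm (Helmbold et al., 1990) are also related. There, the learner knows that its examples come from inside the concept. In our setting, a learner does not know which side it is on.

We borrow several techniques. The rank in Section 3 is Littlestone's (1988) dimension of the dual class, known in model theory as Shelah's 2-rank. Passing to a set on which a rank cannot be lowered is a standard device in that field; see Malliaris & Shelah (2014). Lemma A.3 rests on the classical eigenvalue bound for the Grassmann graph, which we prove using basis-invariant functions of matrices, as in Khot et al. (2018) and Barak et al. (2019). Lemma A.4 ends by exchanging two conditionally i.i.d. draws. This is the symmetry behind the symmetric confusion matrix of posterior sampling (Jalal et al., 2021).

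## 2 Definitions and lower bounds for class-wise learning

### 2.1 Class-wise Learners

Let $\mathcal X$ be a finite or countable domain, and let $\mathcal C$ be a family of subsets of $\mathcal X$. We write $\mathcal C^\pm$ for the members of $\mathcal C$ together with their complements.

**Definition 2.1 (Separated pair).** Distributions $\mu_0,\mu_1$ are *separated* by $\mathcal C$ if some $c\in\mathcal C^\pm$ has $\mu_1(c)=1$ and $\mu_0(c)=0$.

**Definition 2.2 (Class-wise learner).** A class-wise learner maps a label $y\in\{0,1\}$, a sample $S\in\mathcal X^m$ and a random seed to a score $f_y(S;\cdot):\mathcal X\to\mathbb R$. Its *error* on $(\mu_0,\mu_1)$ is
$$\frac12\sum_{y\in\{0,1\}}\Pr_{x\sim\mu_y}\big[f_y(S_y;x)\le f_{1-y}(S_{1-y};x)\big].$$
The probability is also over independent samples $S_0\sim\mu_0^m$ and $S_1\sim\mu_1^m$, and over the seed, which the two runs share. We write $m(\mathcal C,\varepsilon)$ for the least $m$ at which some learner has error at most $\varepsilon$ on every separated pair.

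This definition is generous to the learner, which strengthens the lower bounds. Our algorithm uses neither the label nor the seed. For such learners, including complements in Definition 2.1 makes no difference. Ties count as errors, but on a finite domain any tie-breaking rule that depends on $x$ and the seed can be absorbed into the scores.

### 2.2 The cost of training classes separately

**Theorem 2.3.** *Let $K,D\ge2$ be integers and let $q\ge K^{4D}$ be a prime power. For every class-wise learner with $m$ examples per class, there is a pair separated by an affine hyperplane of $\mathbb F_q^{D+1}$ on which its error is at least*
$$\frac1{4K}\Big(1-\frac{2m+6}{K^D}\Big).$$

The hard distributions come from random trees of subspaces. The root is a hyperplane, each node has $K$ random subspaces of one lower dimension as its children, and the leaves are points. One class is uniform on the leaves of such a tree. To build the other, we slice this tree with a second hyperplane. The slice is a tree of one lower dimension, and we make it one of the $K$ branches of a new tree.

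A leaf of the slice belongs to the second class, yet it appears to stand in the same relation to both samples. Moreover, given that leaf, every bounded statistic of one sample is almost uncorrelated with every bounded statistic of the other. The comparison of the two scores is therefore little better than a coin toss.

**Corollary 2.4.** *Let $\mathcal A_n$ be the class of affine subspaces of $\mathbb F_2^n$. If $t$ is an integer with $1\le t\le n/32$ and $\varepsilon\le 2^{-t}/5$, then*
$$m(\mathcal A_n,\varepsilon)\ge \tfrac1{10}\,2^{\sqrt{tn/32}}-3.$$

By contrast, $\mathcal A_n$ has VC dimension $n+1$. A learner that sees both classes can compute the affine hull of each sample and keep one that misses the other sample. This learns $\mathcal A_n$ in polynomial time.

### 2.3 Reweighting the Classes

When the scores are log-likelihoods, changing the class priors adds a constant $b$ to $f_1$. Define the *reweighted error* as in Definition 2.2, with $f_1+b$ in place of $f_1$. The number $b$ may depend on both distributions, both samples and the seed. This freedom would rescue the learner in Theorem 2.3, but it does not suffice for two copies of that problem.

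**Theorem 2.5.** *Let $K,D,q$ be as in Theorem 2.3. On $\{0,1\}\times\mathbb F_q^{D+1}$, consider the concepts $(\{0\}\times h)\cup(\{1\}\times \bar h^{\,c})$, where $h,\bar h$ are affine hyperplanes. For every class-wise learner with $m$ examples per class and every rule for choosing $b$, some separated pair has reweighted error at least*
$$\frac1{8K}\Big(1-\frac{4m+7}{K^D}\Big).$$

## 3 Layered Covering

To extend the convention from the introduction, we need a substitute for dimension. The essential property is that when one learner claims a set, the part of that set across the boundary can be claimed with higher priority.

**Definition 3.1 (Ladder).** A *ladder* for $\mathcal C$ of height $L$ and width $k$ is a sequence $\mathcal R_0\supseteq\dots\supseteq\mathcal R_L\supseteq\mathcal R_{L+1}=\emptyset$ of families of nonempty sets, with $\mathcal X\in\mathcal R_0$, such that:

1. Every set in $\mathcal R_0$ is an intersection of at most $k$ members of $\mathcal C^\pm$. The empty intersection is $\mathcal X$.
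2. If a nonempty finite set $T$ is contained in a member of $\mathcal R_j$, then it is contained in some $R\in\mathcal R_j$ that is *tight* for $T$. This means that for every $c\in\mathcal C^\pm$ disjoint from $T$, the set $R\cap c$ is empty or belongs to $\mathcal R_{j+1}$.

The *Layered Covering* algorithm takes a ladder, a parameter $\alpha\in(0,1)$, and a sample with empirical distribution $\hat\mu$.

1. Set $U=\emptyset$.
2. For $j=L,L-1,\dots,0$, repeat the following while some $R'\in\mathcal R_j$ has $\hat\mu(R'\setminus U)\ge\alpha^{j+1}$. Let $T$ be the set of sample points in $R'\setminus U$. Choose $R\in\mathcal R_j$ that contains $T$ and is tight for it. Record the pair $(R,j)$ and replace $U$ by $U\cup R$.
3. Let $f(x)$ be the largest $j$ such that $x\in R$ for a recorded pair $(R,j)$. If there is none, let $f(x)=-1$.

**Theorem 3.2.** *Suppose $\mathcal C$ has VC dimension $d$ and a ladder of height $L$ and width $k$. Let $0<\varepsilon<1$ and*
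$$H=(d+1)(k+1)(L+1)(3/\varepsilon)^{L+3}.$$
*With $\alpha=\varepsilon/3$ and $O(H\log H)$ examples per class, Layered Covering has expected error at most $\varepsilon$ on each class of every separated pair.*

Since the guarantee holds on each class, it holds for all class proportions. With $J$ pairwise separated classes, a union bound gives error at most $(J-1)\varepsilon$.

We construct two ladders. The first uses cardinality, and the second uses the following rank. Every nonempty $R\subseteq\mathcal X$ has rank at least $0$. It has rank at least $r+1$ if, for some $c\in\mathcal C$, both $R\cap c$ and $R\setminus c$ are nonempty and have rank at least $r$. The *dual Littlestone dimension* of $\mathcal C$ is $\operatorname{rank}(\mathcal X)$. It is finite exactly when the Littlestone dimension is finite (see Bhaskar, 2021).

**Proposition 3.3.** *(a) If $|\mathcal X|=2^n$, then for every real $Q\ge2$, every class has a ladder of height $\lfloor n/\log_2Q\rfloor$ and width at most $Qn$. (b) Every class of dual Littlestone dimension $r$ has a ladder of height $r$ and width $r$.*

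### 3.1 Matching Rates

Combining the algorithm with the results of Section 2 gives our two main theorems.

**Theorem 3.4.** *Let $2^{-n}\le\varepsilon\le1/10$. Every class $\mathcal C$ on $\{0,1\}^n$ of VC dimension $2^{O(\sqrt n)}$ satisfies*
$$m(\mathcal C,\varepsilon)\le\exp\big(O(\sqrt{n\log(1/\varepsilon)})\big).$$
*For all sufficiently large $n$, affine subspaces satisfy*
$$m(\mathcal A_n,\varepsilon)=\exp\big(\Theta(\sqrt{n\log(1/\varepsilon)})\big).$$

**Theorem 3.5.** *There is an absolute constant $C$ such that the following holds for all $r\ge3$ and $0<\varepsilon\le1/10$. Every class of dual Littlestone dimension at most $r$ has $m(\mathcal C,\varepsilon)\le(C/\varepsilon)^{r+4}$. One such class, independent of $\varepsilon$, has*
$$m(\mathcal C,\varepsilon)\ge\tfrac1{10}\lfloor 1/(5\varepsilon)\rfloor^{r-1}-3.$$

All proofs are in Appendix A.

## 4 Limitations

Our upper bounds count examples and not running time. Layered Covering searches over intersections of concepts, which may be computationally hard.

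The rates are worst-case over concept classes. Particular classes can be much easier, as Goldberg's algorithm for parities shows. We do not determine the constant in the exponent of Theorem 3.4, and our lower bounds say nothing about errors above $1/8$.

Finally, the learners in our model have no common data. Systems that share unlabeled examples from the mixture of the classes, or a representation trained on both classes, fall outside the lower bounds.

## 5 Conclusion

Learners that never communicate can still classify accurately if they agree in advance that more specific claims take priority. On the Boolean cube this takes $\exp(O(\sqrt{n\log(1/\varepsilon)}))$ examples for every class of polynomial VC dimension. At constant error, that is far fewer than estimating the distributions would take. Affine subspaces show that no other scheme improves the exponent by more than a constant factor. A natural next question is how much communication between the learners is needed to recover polynomial sample complexity.

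## A Proofs

### A.1 The hard distributions

Fix $K,D\ge2$, and write $\mathbb F=\mathbb F_q$ and $N=D+1$. Let $W_j$ be the set of words over $\{1,\dots,K\}$ of length between $1$ and $j$. Note that $|W_D|\le2K^D$. Words of length $D$ are *leaves*. The *spine* consists of the words $1,1^2,\dots,1^D$, and we write $o=1^D$.

A *system* $\Sigma$ consists of an affine map $E:\mathbb F^D\to\mathbb F^N$ and an affine function $\varphi_w:\mathbb F^D\to\mathbb F$ for each $w\in W_D$. The *offset* of a map is its value at $0$. For a leaf $w$, consider the $D$ equations $\varphi_v(z)=0$, where $v$ ranges over the nonempty prefixes of $w$. If they have a unique solution $z_w$, put $x_w(\Sigma)=E(z_w)$. Otherwise call $w$ *singular* and put $x_w(\Sigma)=0$. The *leaf distribution* of $\Sigma$ is the law of $x_w(\Sigma)$ for a uniform leaf $w$.

The points $x_w(\Sigma)$ do not change under either of these operations:

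- **(I1)** composing all the maps with the same affine bijection of $\mathbb F^D$;
- **(I2)** multiplying any $\varphi_w$ by a nonzero scalar.

**The real experiment.** Let $P=\{z\in\mathbb F^D:z_D=0\}$. Draw a uniformly random system $\Sigma=(E,(\varphi_w))$. Draw $\Sigma'=(E',(\varphi'_w))$ uniformly subject to
$$\varphi'_1(z)=z_D,\qquad E'|_P=E|_P,\qquad \varphi'_{1w}|_P=\varphi_w|_P\quad(w\in W_{D-1}).\tag{1}$$
Thus $E'$ and $\varphi'_{1w}$ copy all coefficients from $E$ and $\varphi_w$, except those of $z_D$. Every coefficient not fixed by (1) is fresh and uniform.

Let $\nu$ and $\mu$ be the leaf distributions of $\Sigma$ and $\Sigma'$. Given the two systems, independently draw
$$S\sim\nu^m,\qquad S'\sim\mu^m,\qquad X=x_{1u}(\Sigma'),$$
where $u$ is a uniform word of length $D-1$. The leaves $1u$ form a $1/K$ fraction of all leaves, so
$$\Pr[X=x\mid\Sigma,\Sigma']\le K\mu(x)\quad\text{for all }x.\tag{2}$$

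**Lemma A.1.** *With probability at least $1-6K^D/q$, some affine hyperplane $h$ has $\mu(h)=1$ and $\nu(h)=0$.*

*Proof.* The image of $E'$ has dimension at most $D=N-1$. Choose a hyperplane $h$ containing it, as a function of $E'$ alone.

A uniform square matrix over $\mathbb F$ is singular with probability at most $\sum_{i\ge1}q^{-i}\le2/q$. Hence each leaf of either system is singular with probability at most $2/q$. For the leaves $1u$ of $\Sigma'$, apply this to the $D-1$ equations on $P$. Every nonsingular leaf of $\Sigma'$ gives a point of $h$.

Now let $w$ be a nonsingular leaf of $\Sigma$. Since the offsets are uniform, $z_w$ is uniform and lies in $P$ with probability $1/q$. Suppose $z_w\notin P$. The coefficient vector of $z_D$ in $E$ is independent of $E'$, $E|_P$ and all the $\varphi_v$. Given these, $E(z_w)$ is therefore uniform, and it lies in $h$ with probability $1/q$. A union bound over the leaves of both systems completes the proof. ∎

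**The ideal experiment.** Record the linear parts of a system as a matrix $M$ with $D$ columns. It has $N$ rows for $E$ and one row for each $\varphi_w$. Let $\Sigma[x,M]$ be the system with these linear parts and with offsets
$$E(0)=x,\qquad\varphi_w(0)=0\ \text{ on the spine},\qquad\varphi_w(0)=1\ \text{ off the spine}.$$

Draw $(M,M')$ with the joint law of the linear parts of $(\Sigma,\Sigma')$. Then, independently with probability $q^{-D}$, replace the row of $M'$ for $\varphi'_1$ by zero. Draw $X$ uniformly from $\mathbb F^N$, independently of the matrices. Finally, let $S$ and $S'$ be independent samples of size $m$ from the leaf distributions of $\Sigma[X,M]$ and $\Sigma[X,M']$.

**Lemma A.2.** *The laws of $(X,S,S')$ in the real and ideal experiments are within total variation distance $m/K^D+6K^D/q$.*

*Proof.* We may fix $u=1^{D-1}$ in the real experiment. To see this, take an automorphism of the tree of depth $D-1$ that sends $u$ to $1^{D-1}$. Apply it to the indices of $\Sigma$, leaving the last letter of each leaf unchanged, and to the indices of $\Sigma'$ below the node $1$. This preserves the joint law of the systems, and it does not change $\mu$ or $\nu$.

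Let $\mathcal E$ be the event that the linear parts of $\varphi_1,\dots,\varphi_{1^{D-1}}$ are linearly independent on $P$. It has probability at least $1-2/q$. Fix linear parts of both systems for which $\mathcal E$ holds. These $D-1$ functions then have a unique common zero $z^*\in P$, which is determined by their offsets. We have $X=E(z^*)$.

Compose both systems with the translation $z\mapsto z+z^*$. By (I1), the leaf points are unchanged, and (1) still holds because $z^*\in P$. After the translation:

- $E(0)=E'(0)=X$.
- All spine offsets of both systems vanish, except possibly that of $\varphi_o$.
- For $w\in W_{D-1}$, the functions $\varphi_w$ and $\varphi'_{1w}$ have the same offset.
- The point $X$, the remaining offsets of $\Sigma$, and the offsets of those $\varphi'_w$ with $w$ not beginning with $1$ are independent and uniform.

The last statement holds because these offsets were independent, uniform and independent of $z^*$ before they were shifted. In particular, their joint law does not depend on the linear parts that we fixed.

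Let $\mathcal E'$ be the event that all off-spine offsets in both systems are now nonzero. Given $\mathcal E$, it fails with probability at most $2|W_D|/q\le4K^D/q$. On $\mathcal E'$, use (I2) to divide each off-spine function by its offset. A word $w\in W_{D-1}$ is off the spine exactly when $1w$ is, and then $\varphi_w$ and $\varphi'_{1w}$ are divided by the same scalar. The event $\mathcal E$ involves only spine rows. Hence the division preserves the conditional joint law of the linear parts, and they remain independent of $X$.

Conditioned on $\mathcal E\cap\mathcal E'$, we have thus obtained the ideal experiment conditioned on $\mathcal E$ and on no row being zeroed. The only exception is the offset of $\varphi_o$. That offset affects only the leaf $o$ of the first system, which is drawn for $S$ with probability at most $m/K^D$. The total distance is at most
$$\Big(\frac2q+\frac{4K^D}q\Big)+\frac m{K^D}+\Big(\frac2q+q^{-D}\Big)\le\frac m{K^D}+\frac{6K^D}q,$$
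where we used $K^D\ge4$. ∎

**Lemma A.3.** *In the ideal experiment, condition on any value of $X$. Then $S$ and $S'$ have the same law. Moreover, all functions $\psi,\psi'$ with values in $[0,1]$ satisfy*
$$|\operatorname{Cov}(\psi(S),\psi'(S'))|\le\frac1{4\sqrt q}.$$

*Proof.* By (I1), the systems $\Sigma[X,Mg]$ and $\Sigma[X,M]$ have the same leaf distribution for every $g\in GL_D(\mathbb F)$.

The rows of $M'$ are independent and uniform, except for the row of $\varphi'_1$. That row is zero with probability $q^{-D}$ and is $e_D^\top$ otherwise. For an independent uniform $g\in GL_D(\mathbb F)$, the matrix $M'g$ is therefore uniform, as is $M$. This proves the first claim.

Let $F(M)=\mathbb E[\psi(S)\mid M]$, so that $F(Mg)=F(M)$ for all $g$. Let $M_-$ consist of the first $D-1$ columns of $M$. Given $M_-$, the sample $S'$ is independent of $(M,S)$. By Cauchy–Schwarz,
$$|\operatorname{Cov}(\psi(S),\psi'(S'))|\le\tfrac12\sqrt{\operatorname{Var}\mathbb E[F\mid M_-]}.$$

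Fix a nontrivial additive character $\chi$ of $\mathbb F$, and expand
$$F(M)=\sum_A\hat F(A)\,\chi(\operatorname{tr}(A^\top M)).$$
The invariance of $F$ gives $\hat F(Ag)=\hat F(A)$ for all $g$. Averaging over the last column of $M$ keeps exactly the terms with $Ae_D=0$. By Parseval's identity and invariance,
$$\operatorname{Var}\mathbb E[F\mid M_-]=\sum_{A\ne0}|\hat F(A)|^2\,\mathbf 1[Ae_D=0]=\sum_{A\ne0}|\hat F(A)|^2\Pr_g[Age_D=0].$$
The vector $ge_D$ is uniform among nonzero vectors, and a nonzero $A$ has a kernel of dimension at most $D-1$. Each probability is thus at most $(q^{D-1}-1)/(q^D-1)\le1/q$. The variance is at most $\operatorname{Var}(F)/q\le1/(4q)$, which proves the second claim. ∎

**Lemma A.4.** *Let $V,V'$ have the same law on a finite set. Suppose $|\operatorname{Cov}(\psi(V),\psi'(V'))|\le1/(2\sqrt q)$ for all $\psi,\psi'$ with values in $[0,1]$. Then all real functions $g_0,g_1$ satisfy*
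$$\Pr[g_1(V')>g_0(V)]+\Pr[g_0(V')>g_1(V)]\le1+4q^{-1/4}.$$

*Proof.* Let $\tilde V$ be an independent copy of $V$, and let $J=\lceil2q^{1/4}\rceil\le3q^{1/4}$. Write $g_0(V)=\tau(Z)$, where $\tau$ is the quantile function of $g_0(V)$ and $Z$ is uniform on $(0,1]$. We generate $Z$ from $V$ and fresh randomness.

Put $t_0=-\infty$, $t_i=\tau(i/J)$ and $I_i=((i-1)/J,\,i/J]$. When $Z\in I_i$, we have $t_{i-1}\le g_0(V)\le t_i$. Applying the hypothesis with $\psi(V)=\Pr[Z\in I_i\mid V]$ gives
$$\Pr[g_1(V')>g_0(V)]\le\sum_{i=1}^J\Pr[Z\in I_i,\ g_1(V')>t_{i-1}]\le\frac1J\sum_{i=1}^J\Pr[g_1(\tilde V)>t_{i-1}]+\frac J{2\sqrt q}.$$
On the other hand,
$$\Pr[g_1(\tilde V)>g_0(V)]\ge\frac1J\sum_{i=1}^J\Pr[g_1(\tilde V)>t_i].$$
The two averages differ by at most $1/J$, and $1/J+J/(2\sqrt q)\le2q^{-1/4}$. Therefore
$$\Pr[g_1(V')>g_0(V)]\le\Pr[g_1(\tilde V)>g_0(V)]+2q^{-1/4}.$$
The same inequality holds with $g_0$ and $g_1$ interchanged. Since $(V,\tilde V)$ is exchangeable,
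$$\Pr[g_0(\tilde V)>g_1(V)]=\Pr[g_0(V)>g_1(\tilde V)].$$
The last event is disjoint from $\{g_1(\tilde V)>g_0(V)\}$, so adding the two inequalities proves the lemma. ∎

### A.2 Lower bounds

**Theorem 2.3 (restated).** *If $q\ge K^{4D}$, every class-wise learner for hyperplanes in $\mathbb F_q^{D+1}$ has worst-case error at least $\frac1{4K}(1-(2m+6)/K^D)$.*

*Proof.* Suppose the error is at most $\varepsilon$ on every separated pair. The error on either single class is then at most $2\varepsilon$.

For $y\in\{0,1\}$, let $B_y$ be the event $f_y(S';X)>f_{1-y}(S;X)$. In the real experiment, give label $y$ to $\mu$ and label $1-y$ to $\nu$. By Lemma A.1 and (2), both values of $y$ satisfy
$$\Pr_{\rm real}[B_y]\ge1-2K\varepsilon-6K^D/q.$$

In the ideal experiment, condition on $X$ and the seed. By Lemma A.3, we may apply Lemma A.4 to $(V,V')=(S,S')$ with $g_y=f_y(\cdot\,;X)$. After averaging over $X$ and the seed, some $y$ has $\Pr_{\rm ideal}[B_y]\le\frac12+2q^{-1/4}$. Lemma A.2 now gives
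$$2K\varepsilon\ge\frac12-2q^{-1/4}-\frac m{K^D}-\frac{12K^D}q.$$
Since $q\ge K^{4D}$ and $K^D\ge4$,
$$q^{-1/4}\le K^{-D}\qquad\text{and}\qquad K^D/q\le K^{-D}/16.\tag{3}$$
Hence $2K\varepsilon\ge\frac12-(m+3)/K^D$, as claimed. ∎

**Corollary 2.4 (restated).** *If $1\le t\le n/32$ and $\varepsilon\le2^{-t}/5$, then $m(\mathcal A_n,\varepsilon)\ge\frac1{10}2^{\sqrt{tn/32}}-3$.*

*Proof.* Whenever $K\le1/(5\varepsilon)$, Theorem 2.3 shows that error $\varepsilon$ requires $(2m+6)/K^D\ge1/5$. That is,
$$m\ge K^D/10-3.\tag{4}$$
Take $K=2^t$, $D=\lfloor\sqrt{n/(8t)}\rfloor\ge2$ and $q=2^{4tD}$. As a vector space over $\mathbb F_2$, the domain $\mathbb F_q^{D+1}$ has dimension $4tD(D+1)\le8tD^2\le n$. It therefore embeds linearly in $\mathbb F_2^n$, and its hyperplanes become members of $\mathcal A_n$. Finally, $D\ge\frac12\sqrt{n/(8t)}$ gives $K^D\ge2^{\sqrt{tn/32}}$. ∎

**Theorem 2.5 (restated).** *For the two-copy class, every class-wise learner has worst-case reweighted error at least $\frac1{8K}(1-(4m+7)/K^D)$.*

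*Proof.* Run two independent real experiments, one on each copy of $\mathbb F^N$, and mark the second with bars. Give label $y$ to $\frac12(\mu+\bar\nu)$ and label $1-y$ to $\frac12(\nu+\bar\mu)$. By Lemma A.1, this pair is separated except with probability $12K^D/q$.

Let $V'=(S',\bar S)$ and $V=(S,\bar S')$. We obtain the sample for label $y$ from $V'$ by tossing $m$ fair coins, where the $i$-th coin selects the $i$-th point of one of the two lists. We obtain the sample for label $1-y$ from $V$ in the same way. Each label has its own coins, which we regard as part of the seed. The scores are then functions of the pairs of lists. Define
$$g_y(\cdot)=f_y(\cdot\,;X)-f_y(\cdot\,;\bar X).$$

The point $X$ has label $y$, and $\bar X$ has label $1-y$. If both are classified correctly, then $g_y(V')>g_{1-y}(V)$, because $b$ cancels when the two inequalities are added. By (2), the conditional law of each test point is at most $2K$ times the distribution of its class. If the reweighted error is always at most $\varepsilon$, both values of $y$ therefore satisfy
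$$\Pr_{\rm real}[g_y(V')>g_{1-y}(V)]\ge1-4K\varepsilon-12K^D/q.$$

Now take two ideal experiments, and condition on $X$, $\bar X$ and the seed. By Lemma A.3, $V$ and $V'$ have the same law. Consider $\mathbb E[\psi(V)\psi'(V')]$ for functions with values in $[0,1]$. Replacing $S'$ by an independent copy changes this expectation by at most $1/(4\sqrt q)$, by Lemma A.3 with the other experiment held fixed. Then replacing $\bar S'$ by an independent copy changes it by at most the same amount, and leaves $\mathbb E\psi(V)\,\mathbb E\psi'(V')$. So Lemma A.4 applies.

Using that lemma as before, and Lemma A.2 for each experiment, we get
$$4K\varepsilon\ge\frac12-2q^{-1/4}-\frac{2m}{K^D}-\frac{24K^D}q\ge\frac12-\frac{2m+7/2}{K^D},$$
where the last step is (3). ∎

### A.3 Upper bounds

**Theorem 3.2 (restated).** *Layered Covering has expected error at most $\varepsilon$ on each class, given $O(H\log H)$ examples per class, where $H=(d+1)(k+1)(L+1)(3/\varepsilon)^{L+3}$.*

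*Proof.* Every run has two properties. First, $U=\{f\ge j\}$ at the end of stage $j$, so the stopping rule gives
$$\hat\mu(R\cap\{f<j\})<\alpha^{j+1}\quad\text{for all }R\in\mathcal R_j.\tag{5}$$
Second, a pair recorded at stage $j$ adds at least $\alpha^{j+1}$ to the empirical mass of $U$, so
$$\sum_{\text{recorded }(R,j)}\alpha^{j+1}\le1.\tag{6}$$

Let $\mu$ be either class and $\nu$ the other. Choose $c\in\mathcal C^\pm$ with $\mu(c)=1$ and $\nu(c)=0$. Let $f$ and $g$ be the scores learned from $\mu$ and $\nu$. Almost surely, the first sample lies inside $c$ and the second lies outside it.

Consider a point $x$ of the first sample with $f(x)\le g(x)$. If $f(x)\ne-1$, then $j=g(x)\ge0$, and $x\in R$ for a pair $(R,j)$ recorded by the second run. The set $R$ is tight for a set disjoint from $c$. Since $x\in R\cap c$, it follows that $R\cap c\in\mathcal R_{j+1}$. We also have $f(x)<j+1$.

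Apply (5) for the first run, once to $\mathcal X\in\mathcal R_0$ and once to each such set $R\cap c$. Then apply (6) for the second run. This gives
$$\hat\mu(f\le g)\le\alpha+\sum_{(R,j)\text{ recorded for }\nu}\alpha^{j+2}\le2\alpha.$$

It remains to pass from $\hat\mu$ to $\mu$. Condition on the second sample, which fixes $g$. By (6), $f$ is described by at most $B=\lfloor\alpha^{-(L+1)}\rfloor$ pairs. By Sauer's lemma, $\mathcal C^\pm\cup\{\mathcal X\}$ has at most $3(m+1)^d$ traces on any $m$ points. The possible sets $\{f\le g\}$ therefore have at most
$$\Pi=\Big((L+2)\big(3(m+1)^d\big)^k\Big)^B$$
traces.

For a family with at most $\Pi$ traces on any $m$ points, the standard VC bound is $\mathbb E\sup_A(\mu(A)-\hat\mu(A))\le2\sqrt{2\ln\Pi/m}$ (see Boucheron et al., 2005). Here $\alpha^{-2}\ln\Pi=O(H\ln(m+1))$. The deviation is thus at most $\alpha$ when $m$ is a sufficiently large multiple of $H\log H$. We conclude that $\mathbb E\,\mu(f\le g)\le3\alpha=\varepsilon$. ∎

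**Proposition 3.3 (restated).** *(a) If $|\mathcal X|=2^n$ and $Q\ge2$, there is a ladder of height $\lfloor n/\log_2Q\rfloor$ and width at most $Qn$. (b) If the dual Littlestone dimension is $r$, there is a ladder of height $r$ and width $r$.*

*Proof.* (a) Call a nonempty set $R$ *admissible* if, for some $i\ge0$, it is an intersection of $i$ members of $\mathcal C^\pm$ and $|R|\le2^n(1-1/Q)^i$. Since $|R|\ge1$, this forces $i\le Qn$. Let $\mathcal R_j$ consist of the admissible sets of size at most $2^nQ^{-j}$. Then $\mathcal X\in\mathcal R_0$, and $\mathcal R_j$ is empty for $j>n/\log_2Q$.

Given $T$, choose a smallest $R\in\mathcal R_j$ that contains it. Let $c\in\mathcal C^\pm$ be disjoint from $T$. If $|R\setminus c|\le(1-1/Q)|R|$, then $R\setminus c$ would be a smaller member of $\mathcal R_j$ containing $T$. Hence
$$|R\cap c|<|R|/Q\le(1-1/Q)|R|.$$
So $R\cap c$, if nonempty, is admissible and belongs to $\mathcal R_{j+1}$.

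(b) Call a nonempty set $R$ *admissible* if it is an intersection of at most $r-\operatorname{rank}(R)$ members of $\mathcal C^\pm$. Let $\mathcal R_j$ consist of the admissible sets of rank at most $r-j$. Then $\mathcal X\in\mathcal R_0$ and $\mathcal R_{r+1}$ is empty.

Given $T$, choose $R\in\mathcal R_j$ containing it with the least possible rank $s$. Let $c\in\mathcal C^\pm$ be disjoint from $T$. If $R\setminus c$ had rank below $s$, it would be admissible, contradicting the choice of $R$. So it has rank at least $s$. If $R\cap c$ also had rank at least $s$, then $R$ would have rank at least $s+1$. Hence $R\cap c$, if nonempty, has rank below $s$. It is then admissible and belongs to $\mathcal R_{j+1}$. ∎

### A.4 Matching rates

**Theorem 3.4 (restated).** *For $2^{-n}\le\varepsilon\le1/10$, classes on $\{0,1\}^n$ of VC dimension $2^{O(\sqrt n)}$ need at most $\exp(O(\sqrt{n\log(1/\varepsilon)}))$ examples. For large $n$, the class $\mathcal A_n$ attains this rate.*

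*Proof.* Let $\lambda=\log_2(3/\varepsilon)$, and use Proposition 3.3(a) with $Q=2^{\sqrt{n\lambda}}$. Then $L\le\sqrt{n/\lambda}$, so $(3/\varepsilon)^L\le Q$. In Theorem 3.2 we get
$$H\le(d+1)(Qn+1)(n+1)(3/\varepsilon)^3\,Q.$$
Since $\varepsilon\ge2^{-n}$, we have $\lambda=O(\sqrt{n\lambda})$. Every factor is therefore $2^{O(\sqrt{n\lambda})}$, which proves the upper bound. This bound applies to $\mathcal A_n$, whose VC dimension is $n+1$.

For the lower bound, apply Corollary 2.4 with
$$t=\min\big\{\lfloor\log_2(1/(5\varepsilon))\rfloor,\ \lfloor n/32\rfloor\big\}.$$
For $n\ge32$ and $\varepsilon$ in the stated range, $t\ge1$ and $t=\Omega(\log(1/\varepsilon))$. ∎

**Theorem 3.5 (restated).** *Among classes of dual Littlestone dimension at most $r$, the worst-case sample complexity lies between $\frac1{10}\lfloor1/(5\varepsilon)\rfloor^{r-1}-3$ and $(C/\varepsilon)^{r+4}$.*

*Proof.* If $s$ concepts cut $\mathcal X$ into $2^s$ nonempty cells, then $\operatorname{rank}(\mathcal X)\ge s$. So the dual class has VC dimension at most $r$, and Assouad's (1983) inequality gives $d<2^{r+1}$. By Proposition 3.3(b), Theorem 3.2 applies with
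$$H\le2^{r+1}(r+1)^2(3/\varepsilon)^{r+3}.$$
The resulting sample size is at most $(C/\varepsilon)^{r+4}$.

For the lower bound, take the affine hyperplanes in dimension $r$ over the algebraic closure of $\mathbb F_2$. If a hyperplane $h$ splits a set $R$ into two nonempty parts, then the affine hull of $R\cap h$ has smaller dimension than that of $R$. By induction, the rank of a set is at most the dimension of its affine hull. The dual Littlestone dimension is thus at most $r$.

Let $K=\lfloor1/(5\varepsilon)\rfloor\ge2$ and $D=r-1$, and let $q\ge K^{4D}$ be a power of two. The domain contains $\mathbb F_q^r$, and every hyperplane of $\mathbb F_q^r$ is the trace of a hyperplane in our class. Inequality (4) completes the proof. ∎
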